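# Efficient Deconvolution of the Gradient and the Mode of a Density From a Contaminated Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Markov chain of order $p-1\ge1$ on $[0,1]$, with unknown smooth positive $p$-dimensional density $f$, is observed with independent additive errors of known law. The errors are linear combinations of independent exponential variables. Deconvolution kernel estimates of $f$, its gradient and its mode behave as under independence, with variance proportional to the density $g$ of an observed block. We show that the data contain more information than this. The model is locally asymptotically normal with $g$ replaced by an explicit function $g_*\le g$, and we construct estimates that attain this bound at interior points. The functions $g_*$ and $g$ coincide only when the signal is independent, and their ratio is unbounded over associated chains. Dependence can also change the minimax rate. For nondegenerate first order chains on the circle, with errors that are sums of uniform variables of badly approximable width, the gradient is estimated polynomially faster from the chain than from independent pairs with the same law.

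**Keywords:** deconvolution, gradient, mode, hidden Markov chain, associated observations, efficiency

**AMS Subject classification:** 62G07, 62G20, 62M05

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a stationary process and let $f$ be the density of $(X_1,\dots,X_p)$. We want to estimate $f$, $\nabla f$ and the mode of $f$ from

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n.$$

The errors are i.i.d., independent of the signal, with known density $k$. We write $g$ for the density of $(Y_1,\dots,Y_p)$.

Fan (1991) found the optimal rates for independent data. Masry (1991, 2003) showed that, under mixing or association, the deconvolution kernel estimate has the same asymptotic variance as for independent blocks, a multiple of $g(x)$. Djeddour and Meddahi (2014) considered the gradient under association and proposed the mode as the next problem. For the mode with independent data, see Wieczorek (2010). Comte, Dedecker and Taupin (2008) and Kulik (2008) give further conditions under which dependence leaves the leading term of the risk unchanged. Lacour (2008) obtained rates for the transition density of a hidden Markov chain.

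These results say that dependence does not harm the usual estimates. They do not say how much information the dependent sample contains. We answer this question for Markov chains of order $p-1$, under assumptions (A1)–(A3) below. Let $V$ denote the observations outside the block $(Y_1,\dots,Y_p)$. At an interior point $x$, the efficient variance is obtained on replacing $g(x)$ by

$$g_*(x)=\frac{g(x)}{1+\chi^2(x)},\tag{1}$$

where $\chi^2(x)$ is the chi-square divergence of the law of $V$ given $(X_1,\dots,X_p)=x$ from its law given $(Y_1,\dots,Y_p)=x$. Without errors these two laws coincide. They also coincide without dependence. The gain therefore requires both.

Theorem 7 and Corollary 8 give estimates with variance proportional to $g_*$. Theorem 9 shows that this is optimal, and that locally the $n$ dependent observations are worth exactly $n(1+\chi^2(x))$ independent blocks. Theorem 10 shows that the usual estimate is inefficient on an open set for every dependent chain in the model. Theorem 12 treats uniform errors on the circle, where the gain is a power of $n$.

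Several ideas come from earlier work. Auxiliary measurements are a standard means of identification (Hu & Schennach, 2008), and Gassiat, Le Corff and Lehéricy (2020) use serial dependence to identify the error law. Our likelihood expansion adapts the forgetting arguments for parametric hidden Markov models of Bickel and Ritov (1996) and Douc, Moulines and Rydén (2004). The local rescaling is in the spirit of Low (1992). The loss of rate caused by uniform errors on the circle is due to Johnstone and Raimondo (2004), and De Canditiis and Pensky (2006) reduce it by using several blurring kernels. To our knowledge, the bound (1), its attainment and the change of rate through dependence are new.

**Definition 1** (Esary, Proschan, & Walkup, 1967) A process is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of its variables have nonnegative covariance.

**Example 2** A first order chain with $\partial_1\partial_2\log f\ge0$ is associated, by the FKG inequality. The inequality is strict for $f(z)=1+\alpha(2z_1-1)(2z_2-1)$ on $[0,1]^2$, $0<\alpha<1$. Reflected Brownian motion on $[0,1]$, sampled at regular times, is another associated chain.

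## 2. Notations and Assumptions

### 2.1 Notations

Fix integers $p\ge2$, $\beta\ge1$ and $s>p\beta$, so that $s\ge3$. Put

$$\mathbf X_j=(X_{j+1},\dots,X_{j+p}),\qquad \mathbf Y_j=(Y_{j+1},\dots,Y_{j+p}),\qquad V_j=(Y_{j+i})_{i\notin\{1,\dots,p\}},$$

and $V=V_0$. For $z\in\mathbb R^p$, let $z'$ be its first $p-1$ coordinates and $z''$ its last $p-1$. For $S\subset\mathbb Z$ let $Y_S=(Y_i)_{i\in S}$. We write

$$\mathbf k(y)=\prod_ik(y_i),\qquad \bar g(y)=\int_0^1k(y-z)\,dz,\qquad \partial^{\boldsymbol\beta}=\partial_1^\beta\cdots\partial_p^\beta .$$

Let $\mathcal F_L$ be the set of densities $f\ge1/L$ on $[0,1]^p$ with the following two properties. The derivatives of order at most $s-1$ are bounded by $L$ and are $L$-Lipschitz. The marginal densities of $z'$ and $z''$ are the same function $f_0$. This set is compact for uniform convergence, which on it implies convergence in $C^{s-1}$. Each $f\in\mathcal F_L$ defines a stationary chain of order $p-1$, with transition density $Q(z)=f(z)/f_0(z')$.

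Write the conditional density of $\mathbf X_0$ given $V$ as $f(z)r_V(z)$. That of $\mathbf Y_0$ is then $g_V=\mathbf k*(fr_V)$. Define

$$J(x)=E\,\frac{r_V(x)^2}{g_V(x)},\qquad g_*(x)=\frac1{J(x)},\qquad x\in(0,1)^p.$$

The two laws in (1) have densities $r_V(x)$ and $g_V(x)/g(x)$ with respect to the law of $V$, so this definition agrees with (1).

For $m\ge1$, cut $\mathbb R$ at the points of $2^{-m}\mathbb Z\cap[-m,m]$, and discard the intervals on which $\bar g$ has integral zero. A *cell* of level $m$ is a set $\kappa=A\times B$, where $A$ and $B$ are products of $m$ such intervals. Let $V_j^-$ and $V_j^+$ be the $m$ observations just before and just after $\mathbf Y_j$. We write $V_j\in\kappa$ when $V_j^-\in A$ and $V_j^+\in B$. Set

$$M_\kappa(z)=E[1_{V\in\kappa}\,r_V(z)],\qquad g_\kappa(y)=E[1_{V\in\kappa}\,g_V(y)],\qquad J_m=\sum_\kappa M_\kappa^2/g_\kappa .$$

Thus $M_\kappa(z)=P(V\in\kappa\mid\mathbf X_0=z)$. The Markov property gives

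$$M_\kappa(z)=\mu_A^-(z')\,\mu_B^+(z''),\tag{2}$$

where $\mu_A^-(z')=P(V^-\in A\mid\mathbf X_0'=z')$ and $\mu_B^+(z'')=P(V^+\in B\mid\mathbf X_0''=z'')$.

### 2.2 Assumptions

**(A1)** The errors have the law of $\theta_1E_1+\dots+\theta_\beta E_\beta$, where the $E_l$ are independent standard exponentials and the $\theta_l$ are known nonzero real numbers.

**(A2)** The signal is the stationary chain defined by an unknown $f\in\mathcal F_L$, for some $L$.

**(A3)** The kernel is $K(u)=\prod_i\overline K(u_i)$, where $\overline K\in C_c^\infty(\mathbb R)$ is even, has integral one, and has zero moments of orders $1,\dots,s-1$. The bandwidth is $h=n^{-1/(2s+p(2\beta+1))}$.

Assumption (A1) covers exponential errors, Laplace errors and gamma errors with integer shape. Put $\Theta=\prod_l\theta_l$ and $D=\prod_l(1+\theta_l\partial)$, and let $\mathbf D$ apply $D$ in every coordinate. We use $\mathbf D$ and $K_h(u)=\prod_ih^{-1}\overline K(u_i/h)$ in dimensions $p$ and $p-1$. Note that

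$$h^{s+p\beta}=(nh^p)^{-1/2}.\tag{3}$$

Fix $\tau\in(0,1/4)$ and put $I_0=[2\tau,1-2\tau]$ and $I_1=[\tau,1-\tau]$. Constants $C,c>0$ and $\rho<1$ may depend on all fixed quantities, but not on $n$ or on $f\in\mathcal F_L$. The symbols $O_P$ and $o_P$ in Sections 3 and 5.1 are uniform over $\mathcal F_L$.

## 3. Some Auxiliary Lemmas

**Lemma 3** *The density $k$ is bounded, has bounded variation and satisfies $Dk=\delta_0$. Moreover $\bar g\ge c$ on $I_1$, and*

$$|k^{(j)}(y-z)|\le C\bar g(y),\qquad y\in\mathbb R,\ z\in I_1,\ 0\le j<\beta.$$

*Proof.* The first three properties hold for one exponential variable and pass to convolutions. We have $\bar g(y)=P(y-1\le\epsilon\le y)$, and $0$ is in the support of $\epsilon$. Hence $\bar g\ge c$ on $I_1$.

For $i<\beta$, the function $k_i=\prod_{l\le i}(1+\theta_l\partial)k$ is the density of $\sum_{l>i}\theta_lE_l$, and $k^{(j)}$ is a linear combination of $k_0,\dots,k_j$. Since $k_i$ has the law of $\theta_\beta E_\beta$ as a convolution factor, $k_i(v)\le Ck_i(v+u)$ when $|u|\le1$ and $u\theta_\beta>0$. Also $P(|\sum_{l\le i}\theta_lE_l|\le\tau/2)>0$. Therefore

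$$k_i(v)\le C\int_{|u|\le\tau/2}k_i(v+u)\,du\le C\,P(|\epsilon-v|\le\tau).$$

For $v=y-z$ the last probability is at most $\bar g(y)$. □

**Lemma 4** *Let $G$ be a function of $X_i,\dots,X_j$ with $|G|\le1$, and let $l\ge0$.*

*i) For finite $S$, the oscillation of $E[G\mid(X_t)_{t<i-l},Y_S]$ as a function of $(X_t)_{t<i-l}$ is at most $C\rho^l$.*

*ii) If $S,S'\subset\mathbb Z$ agree on $[i-l,j+l]$, then $|E[G\mid Y_S]-E[G\mid Y_{S'}]|\le C\rho^l$.*

*iii) For finite $S$, the density of $\mathbf X_j$ given $Y_S$ is at most $C$ on $I_1^p$.*

*Proof.* Let $\lambda_t(dz)=k(Y_t-z)\,dz/\bar g(Y_t)$ for $t\in S$, and $\lambda_t(dz)=dz$ otherwise. These are probability measures on $[0,1]$. On a long time interval, the conditional law of the signal has a density with respect to $\prod\lambda_t$. This density is proportional to an initial factor $f_0$ times $\prod_tQ(\mathbf X_t)$, and $L^{-2}\le Q\le L^2$. Only boundedly many factors involve $\mathbf X_j$, so Lemma 3 gives iii).

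At most $p-1$ factors involve both sides of a given time. Changing the past therefore changes the conditional law of the next $p-1$ variables by a bounded factor. Two copies with different pasts can thus be coupled to agree on each successive group of $p-1$ variables with probability at least $c$, and to agree forever afterwards. This proves i), and the same argument applies in reversed time.

Changing $S$ to the left of $i-l$ does not change the conditional expectation in i). It only changes the law under which that expectation is averaged. The right side is treated in the same way. This proves ii) for finite sets, and martingale convergence gives the general case. □

With $S=\emptyset$, part i) shows that $(X_i,\epsilon_i)_i$ is $\varphi$-mixing at a geometric rate.

**Lemma 5** *The functions $r_V$ are bounded below by $c$ and bounded in $C^{s-1}$ by $C$. The functions $g_V$ are $C$-Lipschitz and satisfy $c\prod_i\bar g(y_i)\le g_V(y)\le C\prod_i\bar g(y_i)$. Both $J_m$ and $J$ are continuous in $(f,x)\in\mathcal F_L\times I_1^p$, and $J_m\uparrow J$ uniformly on this set.*

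*Proof.* Given all other signal values, the density of $\mathbf X_0$ is proportional to $\prod_{|j|<p}Q(\mathbf X_j)$. Write it as $f(z)R(z,\zeta)$, where $\zeta$ consists of the $p-1$ signal values on each side. The function $R(\cdot,\zeta)$ is bounded below and bounded in $C^{s-1}$, with Lipschitz top derivatives, uniformly in $\zeta$. Since $r_V(z)=E[R(z,\zeta)\mid V]$, the claims on $r_V$ follow. Those on $g_V$ follow by convolution, since $k$ has bounded variation.

By Lemma 4 ii), conditioning only on the $l$ nearest observations on each side changes $J$ by $O(\rho^l)$. The modified quantity is the integral, against $\bar g^{\otimes2l}$, of a bounded function that is continuous in $(f,x)$. So $J$ is continuous. The finite sum $J_m$ is continuous as well.

Let $\mathcal G_m$ be the $\sigma$-field generated by the cells of level $m$. Then $\mathcal G_m\uparrow\sigma(V)$ and

$$J_m(x)=E\,\frac{E[r_V(x)\mid\mathcal G_m]^2}{E[g_V(x)\mid\mathcal G_m]}.$$

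Convexity of $(u,v)\mapsto u^2/v$ and martingale convergence give $J_m\uparrow J$. Dini's theorem makes the convergence uniform. □

Below, $\mathrm{av}_j$ is the average over $m\le j\le n-p-m$.

**Lemma 6** *Fix $m$. Assume that all functions $\varphi$ below have a common compact support and uniformly bounded $C^1$ norms.*

*i) Let $U_j\in\mathbb R^d$ be one of $\mathbf Y_j,\mathbf Y_j',\mathbf Y_j''$, let $T$ be a union of cells, and let $h/\log n\le b\le h$. Then*

$$\mathrm{av}_j\,1_{V_j\in T}\,b^{-d}\varphi_n\big((z-U_j)/b\big)$$

*differs from its mean by $O_P(\log n/\sqrt{nb^d})$, uniformly in $z\in[0,1]^d$.*

*ii) Let $f_n\to f$ in $\mathcal F_L$, $x_n\to x$ in $I_0^p$, and $\varphi_{n,\kappa}\to\varphi_\kappa$ uniformly. Put $\zeta_j=\sum_\kappa1_{V_j\in\kappa}\,\varphi_{n,\kappa}((x_n-\mathbf Y_j)/h)$. Under $f_n$,*

$$(nh^p)^{-1/2}\sum_j(\zeta_j-E\zeta_j)\Rightarrow N(0,v),\qquad v=\sum_\kappa g_\kappa(x)\int\varphi_\kappa^2 .$$

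*Proof.* Since $k$ is bounded, any $d$ distinct observations have a joint density bounded by $C^d$.

i) Split the indices into residue classes modulo $\lceil C\log n\rceil$. By geometric mixing, the summands in each class are within total variation $n^{-2}$ of independent ones. Their variance and their size are both $O(b^{-d})$, and $nb^d\ge n^c$. Apply Bernstein's inequality in each class on a grid of polynomial size, and use the Lipschitz bound between grid points.

ii) We have $E\zeta_0^2=h^p(v+o(1))$ and $E|\zeta_0|=O(h^p)$. Two different blocks contain at least $p+1$ distinct observations, so

$$\sum_{l\ge1}|\mathrm{cov}(\zeta_0,\zeta_l)|\le C\sum_{l\ge1}\min(h^{p+1},\rho^l)=o(h^p).$$

A sum over any $q$ indices therefore has variance $qh^p(v+o(1))$. Use groups of length $\lceil\log^2n\rceil$ separated by gaps of length $\lceil C\log n\rceil$. The gaps are negligible in $L^2$. The group sums are within total variation $o(1)$ of independent variables, and are bounded by $C\log^2n=o(\sqrt{nh^p})$. Lindeberg's theorem applies. □

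## 4. Main Results

### 4.1 Estimation of $f$ and $\nabla f$

Since $\mathbf k*\mathbf DK_h=K_h$, the usual deconvolution kernel estimate is

$$\hat f_n(z)=\mathrm{av}_j\,(\mathbf DK_h)(z-\mathbf Y_j),$$

with $m=0$. Its mean is $K_h*f$, and its gradient is the estimate considered by Djeddour and Meddahi (2014).

We instead sort the blocks according to their neighbours. With $b=h/\log n$, put

$$\hat f_\kappa(z)=\mathrm{av}_j\,1_{V_j\in\kappa}(\mathbf DK_b)(z-\mathbf Y_j),\qquad \hat g_\kappa(z)=\mathrm{av}_j\,1_{V_j\in\kappa}K_b(z-\mathbf Y_j),$$

$$\hat\mu_A^-(z')=\frac{\mathrm{av}_j\,1_{V_j^-\in A}(\mathbf DK_b)(z'-\mathbf Y_j')}{\mathrm{av}_j\,(\mathbf DK_b)(z'-\mathbf Y_j')}.$$

Define $\hat\mu_B^+(z'')$ in the same way from $V_j^+$ and $\mathbf Y_j''$, and let $\hat M_\kappa(z)=\hat\mu_A^-(z')\hat\mu_B^+(z'')$.

The function $\hat f_\kappa$ estimates $fM_\kappa$. By (2), estimating $M_\kappa$ is a problem in dimension $p-1$, so its error is of smaller order. Each cell thus yields its own estimate of $f$. We combine them by weighted least squares:

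$$\tilde f_n=K_h*F_n,\qquad F_n=\frac{\sum_\kappa\hat M_\kappa\hat f_\kappa/\hat g_\kappa}{\sum_\kappa\hat M_\kappa^2/\hat g_\kappa}\;1_{I_1^p}.$$

If a denominator in these definitions vanishes somewhere on $I_1^p$, we set $F_n=0$.

To state the results, put

$$N_nu(x)=h^{-s}\big(u(x),\,h\nabla u(x)\big),\qquad W=\Theta^p\big(\partial^{\boldsymbol\beta}K,\,\nabla\partial^{\boldsymbol\beta}K\big),\qquad \Gamma=\int WW^{\top}.$$

Then $\Gamma=\mathrm{diag}(\gamma_0,\gamma_1,\dots,\gamma_1)$, where $\gamma_i=\Theta^{2p}\|\overline K^{(\beta)}\|_2^{2p-2}\|\overline K^{(\beta+i)}\|_2^2$.

### 4.2 Main Results

Assumptions (A1)–(A3) are in force.

**Theorem 7** *There is a sequence $\bar m_n\to\infty$, not depending on $f$ or $L$, such that the following holds whenever $m=m_n\to\infty$ and $m_n\le\bar m_n$. If $f_n\to f$ in some $\mathcal F_L$ and $x_n\to x$ in $I_0^p$, then under $f_n$*

$$N_n(\hat f_n-K_h*f_n)(x_n)\Rightarrow N\big(0,g(x)\Gamma\big),$$

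$$N_n(\tilde f_n-K_h*f_n)(x_n)\Rightarrow N\big(0,g_*(x)\Gamma\big).$$

*Both estimates also converge to $f$ in probability in $C^2(I_0^p)$.*

The two estimates have the same centring, and $N_n(K_h*f_n-f_n)$ is bounded on $I_0^p$. So the variance is reduced at no cost in bias.

The first limit is of a classical kind and is included for comparison. It corrects Theorem 8 of Djeddour and Meddahi (2014) in two respects. The variance of the gradient is normalized by $nh^{(2\beta+1)p+2}$, and the limit is a multiple of the identity matrix. The scalar factor $\gamma_1g(x)$ agrees with theirs.

**Corollary 8** *In Theorem 7, suppose that $f$ has a unique maximizer $\vartheta$ on $I_0^p$, lying in the interior, with nonsingular Hessian $\mathcal H$. Let $\tilde\vartheta_n$ and $\vartheta_n(f_n)$ maximize $\tilde f_n$ and $K_h*f_n$ on $I_0^p$. Then*

$$h^{1-s}\big(\tilde\vartheta_n-\vartheta_n(f_n)\big)\Rightarrow N\big(0,\gamma_1g_*(\vartheta)\mathcal H^{-2}\big),$$

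*and $\vartheta_n(f_n)$ is within $O(h^{s-1})$ of the maximizer of $f_n$ on $I_0^p$. The maximizer of $\hat f_n$ satisfies the same limit with $g$ in place of $g_*$.*

For the lower bound, fix $f\in\mathcal F_L$ and $x\in I_0^p$. For $\Psi\in C_c^\infty(\mathbb R^p)$ put

$$f_{n,\Psi}(z)=f(z)+h^s\,\Theta^p(\partial^{\boldsymbol\beta}\Psi)\big((z-x)/h\big).\tag{4}$$

The perturbation integrates to zero in each variable. For large $n$, these densities therefore have marginal $f_0$ and belong to some $\mathcal F_{L'}$. Let $P_{n,\Psi}$ be the corresponding law of $(Y_1,\dots,Y_n)$.

**Theorem 9** *i) Under $P_{n,0}$,*

$$\log\frac{dP_{n,\Psi}}{dP_{n,0}}=Z_n(\Psi)-\frac{\|\Psi\|_2^2}{2g_*(x)}+o_P(1),\qquad Z_n(\Psi)\Rightarrow N\Big(0,\frac{\|\Psi\|_2^2}{g_*(x)}\Big),$$

*with $Z_n$ linear in $\Psi$. Under the same alternatives, a sample of $\lfloor ng(x)/g_*(x)\rfloor$ independent copies of $\mathbf Y_0$ has an expansion with the same limit.*

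*ii) Let $T_n$ be any statistics such that $T_n-N_n(K_h*f_{n,\Psi})(x)$ converges under $P_{n,\Psi}$, for every $\Psi$, to a law not depending on $\Psi$. Then this law is the convolution of $N(0,g_*(x)\Gamma)$ with a probability measure.*

*iii) Let $f$ be as in Corollary 8 and $x=\vartheta$. If $h^{1-s}(T_n-\vartheta_n(f_{n,\Psi}))$ converges under every $P_{n,\Psi}$ to one law, then this law has $N(0,\gamma_1g_*(\vartheta)\mathcal H^{-2})$ as a convolution factor.*

By Theorem 7 and Corollary 8, both families of estimates meet these regularity conditions, and $\tilde f_n$ and $\tilde\vartheta_n$ attain the bounds.

**Theorem 10** *We have $g_*\le g$ on $(0,1)^p$.*

*i) If $(X_i)$ is i.i.d., then $g_*=g$. Otherwise $g_*<g$ on a nonempty open set.*

*ii) If $p=2$ and $\partial_1\partial_2\log f>0$, then $g_*<g$ at every point of $(0,1)^2$.*

### 4.3 Special Case of the Main Results

The gain is unbounded over associated signals, for every error law in (A1).

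**Proposition 11** *Let $p=2$ and $x=(\frac12,\frac12)$. Let the signal be stationary reflected Brownian motion on $[0,1]$, sampled with step $\Delta$. For all small $\Delta$,*

$$g(x)/g_*(x)\ge c\,\Delta^{-1/4},$$

*where $c>0$ depends only on the error law.*

### 4.4 A Case Where the Rate Changes

Now let $p=2$ and let all variables take values in $\mathbb R/\mathbb Z$. In place of (A1), let the error be a sum of $\beta$ independent uniform variables on $[0,a]$. We assume that $a\in(0,1)$ is badly approximable: $\inf_{l\ge1}l\|la\|>0$, where $\|\cdot\|$ is the distance to $\mathbb Z$. Define

$$\mu_l^\pm(z)=E[e^{2\pi\mathrm ilX_{\pm1}}\mid X_0=z],\qquad \Lambda_\pm(z)=\big(\mu_l^\pm(z-ja)\big)_{0\le l,j\le\beta}.$$

Let $\mathcal F_L^\circ$ be the periodic version of $\mathcal F_L$, restricted by the condition $|\det\Lambda_\pm(z)|\ge1/L$ for all $z$. This condition excludes independence. For large $L$ it holds in a uniform neighbourhood of

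$$f^*(z)=1+\frac1{2\beta}\sum_{l=1}^\beta\cos2\pi l(z_1-z_2),$$

for which $\Lambda_\pm$ are Vandermonde matrices up to row factors.

**Theorem 12** *Let $s>2\beta$, let $L$ be large enough, and fix $x$. The minimax risk*

$$\inf_{T_n}\ \sup_{f\in\mathcal F_L^\circ}\big(E|T_n-\nabla f(x)|^2\big)^{1/2}$$

*has exact order $n^{-(s-1)/(2s+4\beta+2)}$ when $Y_1,\dots,Y_n$ are observed. It has exact order $n^{-(s-1)/(2s+8\beta)}$ when $n$ independent copies of $(Y_1,Y_2)$ are observed.*

## 5. Proof of Main Results

### 5.1 Proof of Theorem 7

*First part: fixed $m$.* Quantities such as $M_\kappa$ and $g_\kappa$ are computed under $f_n$, and they converge uniformly to those of $f$. Each cell has probability at least $c$, so $M_\kappa,g_\kappa\ge c$ on $I_1^p$ by Lemma 5. The functions $\mu_A^-$ and $\mu_B^+$ are integrals of finite products of backward or forward transition densities. They therefore have the smoothness of $f_n$, with uniform bounds.

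The errors inside a block are independent of the signal and of $V_j$. Hence, on $I_1^p$,

$$E\hat f_\kappa=K_b*(f_nM_\kappa)=f_nM_\kappa+O(b^s).$$

In the same way, the numerator and denominator of $\hat\mu_A^-$ have means $f_0\mu_A^-+O(b^s)$ and $f_0+O(b^s)$, where $f_0$ is the marginal of $f_n$. By Lemma 6 i), their random errors are of order

$$\log n\,\big(nb^{(p-1)(2\beta+1)}\big)^{-1/2}=O(h^{s+\beta+1/2}\log^Cn).$$

The same holds for $\hat\mu_B^+$. Using (2), and Lemma 6 i) in dimension $p$, we obtain uniformly on $I_1^p$

$$\hat M_\kappa-M_\kappa=o_P(h^s),\qquad \hat g_\kappa-g_\kappa=O_P(h),\qquad \hat f_\kappa-E\hat f_\kappa=O_P(h^s\log^Cn).\tag{5}$$

It follows that

$$\hat f_\kappa/\hat M_\kappa-f_n=(\hat f_\kappa-E\hat f_\kappa)/M_\kappa+o_P(h^s).$$

Now $F_n$ is a weighted mean of the ratios $\hat f_\kappa/\hat M_\kappa$. Its weights sum to one and are within $O_P(h)$ of the Lipschitz functions $M_\kappa^2/(g_\kappa J_m)$. Thus $F_n-f_n=O_P(h^s\log^Cn)$ on $I_1^p$, and

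$$\|\tilde f_n-K_h*f_n\|_{C^2(I_0^p)}=O_P(h^{s-2}\log^Cn)=o_P(1).\tag{6}$$

By (5), freezing the weights at $x_n$ gives, uniformly for $|z-x_n|\le Ch$,

$$F_n(z)-f_n(z)=\sum_\kappa w_\kappa\big(\hat f_\kappa-E\hat f_\kappa\big)(z)+o_P(h^s),\qquad w_\kappa=\frac{M_\kappa(x_n)}{g_\kappa(x_n)J_m(x_n)}.$$

Convolve with $K_h$ and apply $N_n$ at $x_n$. The remainder becomes $o_P(1)$. We have $K_h*K_b=(K*K_{b/h})_h$, and $K*K_{b/h}\to K$ with all derivatives. By (3), the scalar product of the main term with $t\in\mathbb R^{p+1}$ has the form in Lemma 6 ii), with $\varphi_\kappa=(\lim w_\kappa)\,t^\top W$. Since $\sum_\kappa g_\kappa(x_n)w_\kappa^2=1/J_m(x_n)$, the limit is $N(0,\Gamma/J_m(x))$.

For $\hat f_n$, apply Lemma 6 directly, with a single cell. This gives the limit $N(0,g(x)\Gamma)$ and the analogue of (6).

*Second part: growing $m$.* Consider the bounded Lipschitz distance between the law of $N_n(\tilde f_n-K_h*f)(x)$ and $N(0,\Gamma/J_m(x))$. Add to it $E\min(1,\|\tilde f_n-K_h*f\|_{C^2(I_0^p)})$, and let $e_n(m,L)$ be the supremum of the sum over $\mathcal F_L\times I_0^p$.

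The first part and compactness give $e_n(m,L)\to0$ for fixed $m$ and $L$. Choose $\bar m_n\to\infty$ so slowly that the maximum of $e_n(m,L)$ over integers $m,L\le\bar m_n$ tends to zero. Lemma 5 shows that $J_{m_n}(x_n)$, computed under $f_n$, tends to $J(x)$. Finally $K_h*f_n\to f$ in $C^2(I_0^p)$. □

### 5.2 Proof of Corollary 8

By convergence in $C^2$, both maximizers converge to $\vartheta$, and with probability tending to one they are critical points. Taylor's formula gives

$$0=\nabla(\tilde f_n-K_h*f_n)(\vartheta_n(f_n))+(\mathcal H+o_P(1))\big(\tilde\vartheta_n-\vartheta_n(f_n)\big).$$

Apply Theorem 7 with $x_n=\vartheta_n(f_n)$. The same expansion applies to $\hat f_n$. Applied to $f_n$, together with $\nabla(K_h*f_n-f_n)=O(h^{s-1})$, it gives the bias bound. □

### 5.3 Proof of Theorem 9

Put $\eta_j=(f_{n,\Psi}/f-1)(\mathbf X_j)$. It has mean zero, is $O(h^s)$, and vanishes unless $|\mathbf X_j-x|\le Ch$. Define

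$$Z_t=\sum_{j=0}^{t-p}E[\eta_j\mid Y_1,\dots,Y_t],\qquad \sigma_j=E[\eta_j\mid Y_{\mathbb Z}].$$

*First part: the score of one block.* Let $\Psi_h(z)=\Psi((z-x)/h)$. Bayes' formula, integration by parts and (3) give, with $y=\mathbf Y_0$,

$$\sigma_0=\frac{(nh^p)^{-1/2}}{g_V(y)}\int\Psi_h(z)\,\Theta^p(-1)^{p\beta}\,\partial_z^{\boldsymbol\beta}\big[r_V(z)\mathbf k(y-z)\big]\,dz .$$

The derivatives are taken in the sense of distributions. By Lemma 5, $r_V$ has $p\beta$ bounded continuous derivatives. Expand by Leibniz's rule. By Lemma 3, $\Theta k^{(\beta)}$ is $\delta_0$ plus a linear combination of lower derivatives of $k$.

The term with a Dirac mass in every coordinate is $r_V(y)\Psi_h(y)$. By Lemma 3, a term with Dirac masses exactly in a proper subset $T$ of the coordinates is bounded by

$$Ch^{p-|T|}\prod_{i\in T}1_{|y_i-x_i|\le Ch}\prod_{i\notin T}\bar g(y_i).$$

After division by $g_V(y)\ge c\prod_i\bar g(y_i)$, its second moment is $O(h^{2p-|T|})=O(h^{p+1})$. Since $r_V/g_V$ is uniformly Lipschitz near $x$,

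$$\sigma_0=(nh^p)^{-1/2}\Big[\frac{r_V(x)}{g_V(x)}\Psi_h(\mathbf Y_0)+R_0\Big],\qquad ER_0^2=O(h^{p+1}).\tag{7}$$

*Second part: the information.* Conditioning on $V$ in (7) gives $nE\sigma_0^2\to J(x)\|\Psi\|_2^2$.

For $l\ne0$, the blocks $\mathbf Y_0$ and $\mathbf Y_l$ both lie within $Ch$ of $x$ with probability $O(h^{p+1})$. So (7) and the Cauchy–Schwarz inequality give $n|E\sigma_0\sigma_l|\le Ch^{1/2}$. Lemma 4 ii) and mixing also give $|E\sigma_0\sigma_l|\le C\rho^{|l|/3}$. Use the first bound for $|l|\le C\log n$ and the second beyond. Then $n\sum_{l\ne0}|E\sigma_0\sigma_l|\to0$.

By Lemma 4 ii), $|Z_n-\sum_{j=0}^{n-p}\sigma_j|\le Ch^s$. We conclude that

$$EZ_n^2\to J(x)\|\Psi\|_2^2.\tag{8}$$

*Third part: the likelihood.* For $0\le u\le1$, let $E_u$ refer to the density $f+u(f_{n,\Psi}-f)$. Since the marginal $f_0$ is unchanged, the likelihood ratio of the first $t$ observations is

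$$\mathcal L_t(u)=E\Big[\prod_{j=0}^{t-p}(1+u\eta_j)\,\Big|\,Y_1,\dots,Y_t\Big].$$

Thus $(\log\mathcal L_t)'(0)=Z_t$. With $\eta_j^u=\eta_j/(1+u\eta_j)$,

$$(\log\mathcal L_t)''(u)=\sum_{i,j}\mathrm{cov}_u(\eta_i^u,\eta_j^u\mid Y_1,\dots,Y_t)-\sum_jE_u[(\eta_j^u)^2\mid Y_1,\dots,Y_t].$$

Every term is $O(h^{2s+p})$ by Lemma 4 iii). A term with indices $i\le j$ is also $O(h^{2s}\rho^{j-i})$ by Lemma 4 i). By Lemma 4 ii), it changes by $O(h^{2s}\rho^{t-j})$ from time $t-1$ to time $t$. Its change is therefore at most $Ch^{2s}\min(h^p,\rho^{(t-i)/2})$. This also covers the new terms with $j=t-p$.

Put $\ell_t=\log\mathcal L_t-\log\mathcal L_{t-1}$ and $d_t=\ell_t'(0)=Z_t-Z_{t-1}$. Summing these bounds, and arguing in the same way for the first derivative, we get

$$\sup_u|\ell_t''(u)|\le C\nu_n,\qquad |d_t|\le Ch^{s+p}\log n,\qquad \nu_n=h^{2s+p}\log^2n .$$

Hence

$$\xi_t:=e^{\ell_t(1)}-1=d_t+O(\nu_n),\qquad n\nu_n^2=h^{2s+p-2p\beta}\log^4n\to0.\tag{9}$$

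Under $P_{n,0}$, $\mathcal L_t(u)$ is a martingale for each $u$. So both $\xi_t$ and $d_t$ are martingale differences. It follows that $\sum_t\xi_t-Z_n\to0$ in $L^2$ and that $\sum_tEd_t^2=EZ_n^2$.

By Lemma 4 ii), $d_t$ is within $O(l\rho^l)$ of a function of the last $2l$ observations. Taking $l=\lceil C\log n\rceil$ and using mixing,

$$\mathrm{var}\Big(\sum_td_t^2\Big)\le Cn\log n\,(h^{s+p}\log n)^4+o(1)\to0 .$$

By (8) and (9), both $\sum d_t^2$ and $\sum\xi_t^2$ converge in probability to $J(x)\|\Psi\|_2^2$. The increments tend to zero uniformly. The martingale central limit theorem now gives the limit of $Z_n$, and

$$\log\mathcal L_n(1)=\sum_t\log(1+\xi_t)=Z_n-\tfrac12J(x)\|\Psi\|_2^2+o_P(1).$$

For independent blocks, the likelihood ratio of one block is exactly $1+E[\eta_0\mid\mathbf Y_0]$. The calculation leading to (7), with $r_V=1$ and $g_V=g$, shows that the second summand has variance $(\|\Psi\|_2^2/g(x)+o(1))/n$. It is centred and $O(h^s)$. Expanding the logarithm of the product completes i).

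*Fourth part: the convolution bounds.* We use the following theorem (van der Vaart & Wellner, 1996, Theorem 3.11.2). Suppose that experiments indexed by a linear subspace of a Hilbert space have an expansion as in i). Suppose also that the normalized parameter increments converge to a continuous linear map. Then the limit law of any regular estimate has a centred Gaussian convolution factor, whose covariance is the Gram matrix of the representers of that map.

Here the inner product is $J(x)\int\Psi_1\Psi_2$, and

$$N_n\big(K_h*(f_{n,\Psi}-f)\big)(x)=\int W(-u)\Psi(u)\,du .$$

The representers are the coordinates of $W(-\,\cdot)/J(x)$, with Gram matrix $\Gamma/J(x)$. This proves ii).

For iii), note that $\vartheta_n(f)-\vartheta=O(h^{s-1})=o(h)$. The expansion of Section 5.2 then gives

$$h^{1-s}\big(\vartheta_n(f_{n,\Psi})-\vartheta_n(f)\big)\to-\mathcal H^{-1}\Theta^p\int(\nabla\partial^{\boldsymbol\beta}K)(-u)\Psi(u)\,du,$$

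and the same theorem applies. □

### 5.4 Proof of Theorem 10

By (1), $g_*(x)\le g(x)$, with equality exactly when $r_V(x)=g_V(x)/g(x)$ almost surely. For an i.i.d. signal, $r_V=1$ and equality holds. Let

$$\Pi(x,dz)=f(z)\mathbf k(x-z)\,dz/g(x)$$

be the law of $\mathbf X_0$ given $\mathbf Y_0=x$.

i) Suppose that equality holds at every $x\in(0,1)^p$. For bounded $u$, the function $M(z)=E[u(V)r_V(z)]$ is continuous on $[0,1]^p$ and satisfies $M=\Pi M$ on the open cube. We show that $M$ is constant.

If the $\theta_l$ take both signs, $k$ is positive and continuous. Then $\Pi(x,dz)\ge c\,dz$, so $\Pi$ strictly contracts the oscillation, and $M$ is constant.

If all $\theta_l$ are positive, each coordinate of a Markov chain with kernel $\Pi$ decreases. While a coordinate is at least $\varepsilon$, it falls below $\varepsilon/2$ at the next step with probability at least $c(\varepsilon)>0$, because $k$ is positive and continuous on $(0,\infty)$. The chain therefore converges to the corner $0$, and bounded convergence gives $M(x)=M(0)$. The case of negative $\theta_l$ is symmetric.

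Thus $\mathbf X_0$ is independent of $V$. The characteristic function of the errors has no zeros, so $\mathbf X_0$ is independent of $(X_i)_{i\le0}$. By stationarity the signal is i.i.d. In every other case $g_*<g$ at some point, and by continuity on an open set.

ii) The hypothesis gives a strictly monotone likelihood ratio. Hence $u_-(z)=E[X_0\mid X_1=z]$ and $u_+(z)=E[X_3\mid X_2=z]$ are strictly increasing.

The law $\Pi(x,\cdot)$ is supported on a rectangle, where its density is $f$ times a positive product function. It therefore also has a strictly monotone likelihood ratio. Under it, the conditional mean of $u_+(z_2)$ is strictly increasing in $z_1$. Consequently

$$\mathrm{cov}(Y_0,Y_3\mid\mathbf Y_0=x)=\mathrm{cov}_{\Pi(x,\cdot)}\big(u_-(z_1),u_+(z_2)\big)>0 .$$

Given $\mathbf X_0=x$, the variables $Y_0$ and $Y_3$ are independent. So the two laws in (1) differ. □

### 5.5 Proof of Proposition 11

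Here $f$ is the Neumann heat kernel, which is smooth and positive, so (A2) holds. Constants in this proof do not depend on $\Delta$.

Let $w=\Delta^{1/4}$ and $q=\lceil w^{-2}\rceil$. Let $T$ be the mean of $Y_i-E\epsilon_i$ over $3\le i\le q+2$. Reflected Brownian motion is a 1-Lipschitz function of Brownian motion, so

$$E[(T-z_2)^2\mid\mathbf X_0=z]\le C(q\Delta+1/q)\le Cw^2.$$

For large $C_1$, the event $A=\{|T-\frac12|\le C_1w\}$ satisfies, by Chebyshev's inequality,

$$P(A\mid\mathbf X_0=x)\ge\tfrac12,\qquad P(A\mid\mathbf X_0=z)\le C\min\{1,\,w^2(z_2-\tfrac12)^{-2}\}.$$

As $\Delta\to0$, $g(x)\to\int_0^1k(\frac12-z)^2dz>0$. The density of $X_2$ given $\mathbf Y_0=x$ is thus at most $\|k\|_\infty^2/g(x)\le C$, and $P(A\mid\mathbf Y_0=x)\le Cw$. The Cauchy–Schwarz inequality gives

$$1+\chi^2(x)\ge\frac{P(A\mid\mathbf X_0=x)^2}{P(A\mid\mathbf Y_0=x)}\ge\frac cw .\qquad\square$$

### 5.6 Proof of Theorem 12

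Let $\phi_l=Ee^{2\pi\mathrm il\epsilon}$, so that $|\phi_l|\asymp(\|la\|/|l|)^\beta$ for $l\neq0$. The points $la$, $|l|\le N$, are $c/N$-separated on the circle. Hence

$$\sum_{|l|\le N}|\phi_l|^{-2}\le CN^{4\beta}.\tag{10}$$

The derivatives of $k$ of order less than $\beta$ are bounded, and

$$a^\beta k^{(\beta)}=\sum_{j=0}^\beta c_j\delta_{ja},\qquad c_j=(-1)^j\binom\beta j.\tag{11}$$

Lemma 4 and the bounds on $r_V$ and $g_V$ in Lemma 5 hold with the same proofs, with $\bar g=1$ and $I_1$ the whole circle.

*Independent pairs.* Divide the empirical Fourier coefficients by $\phi_l\phi_{l'}$ and form the tensor de la Vallée Poussin mean of degree $N$. By (10) and Parseval's identity, its gradient has mean square error $O(N^{2-2s}+N^{8\beta+2}/n)$. Taking $N\asymp n^{1/(2s+8\beta)}$ gives the upper bound.

The continued fraction denominators of $a$ have bounded successive ratios. We can therefore choose $N$ of this order with $\|Na\|\le1/N$. Compare $f^*$ with

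$$f^*(z)+cN^{-s}\sin2\pi N(z_1-x_1)\,\cos2\pi N(z_2-x_2).$$

Both belong to $\mathcal F_L^\circ$, and their gradients at $x$ differ by a multiple of $N^{1-s}$. Since $|\phi_N|\le CN^{-2\beta}$, the Kullback divergence between the samples is $O(nN^{-2s-8\beta})=O(1)$. Two hypotheses at bounded Kullback divergence cannot be tested with errors tending to zero (Tsybakov, 2009, Theorem 2.2). This gives the lower bound.

*The chain, upper bound.* Take $h=n^{-1/(2s+4\beta+2)}$, as in (A3). For $0\le l,l'\le\beta$ define

$$H_{ll'}=a^{2\beta}\,\partial^{\boldsymbol\beta}\,\mathbf k*\big(\mu_l^-(z_1)f(z)\mu_{l'}^+(z_2)\big).$$

By (11), $H(z)=\Lambda_-(z_1)\Phi(z)\Lambda_+(z_2)^\top$, where $\Phi_{jj'}(z)=c_jc_{j'}f(z_1-ja,z_2-j'a)$. Thus $H$ has the smoothness of $f$, and we have the inversion formula

$$f(z)=\big[\Lambda_-(z_1)^{-1}H(z)\Lambda_+(z_2)^{-\top}\big]_{00}.\tag{12}$$

Put $U_{j,l}=e^{2\pi\mathrm ilY_j}/\phi_l$. By the Markov property, the average over $j$ of

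$$a^{2\beta}\,U_{j,l}\,U_{j+3,l'}\,(\partial^{\boldsymbol\beta}K_h)(z-\mathbf Y_j)$$

has mean $K_h*H_{ll'}(z)$. Under geometric $\varphi$-mixing, the variance of such an average is at most $C/n$ times the second moment of one summand. So $H(x)$ and $\nabla H(x)$ are estimated with mean square error

$$O\big(h^{2s-2}+n^{-1}h^{-4\beta-4}\big)=O(h^{2s-2}).$$

Estimate $f_0\mu_l^\pm$, which equals $f_0$ when $l=0$, by the one-dimensional de la Vallée Poussin estimate of degree $N\asymp1/h$, giving the observation $Y_j$ the weight $U_{j\pm1,l}$. By (10), values and first derivatives have mean square error $O(N^{2-2s}+N^{4\beta+2}/n)=O(h^{2s-2})$.

Differentiating (12) expresses $\nabla f(x)$ as a fixed rational function of finitely many of these quantities. They lie in a compact set on which $f_0\ge1/L$ and $|\det\Lambda_\pm|\ge1/L$, and the function is Lipschitz there. Extend it to a globally Lipschitz function and substitute the estimates. The resulting risk is $O(h^{s-1})$.

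*The chain, lower bound.* Use (4) with $f=f^*$, $\Theta=1$ and a small $\Psi$ such that $\nabla\partial^{\boldsymbol\beta}\Psi(0)\ne0$. For large $n$ both densities lie in $\mathcal F_L^\circ$, and their gradients at $x$ differ by a multiple of $h^{s-1}$.

Repeat Section 5.3 using (11). The only change in (7) is that the leading term is now a bounded variable that vanishes unless $\mathbf Y_0$ lies in one of $(\beta+1)^2$ squares of side $O(h)$. The second part then gives $EZ_n^2=O(1)$, and (9) is unchanged. Since $E\xi_t=0$ and $|\xi_t|\le1/2$ for large $n$, the Kullback divergence is

$$-\sum_tE\log(1+\xi_t)\le\sum_tE\xi_t^2=O(1).$$

The two-point bound completes the proof. □

## 6. Conclusion

For smooth positive Markov chains observed with errors as in (A1), the usual deconvolution kernel estimate behaves as under independence because it ignores the observations next to each block. Formula (1) gives the exact value of those observations for estimating the density, its gradient and its mode, and sorting the blocks by their neighbours recovers all of it. In the periodic model of Theorem 12 the same observations improve the minimax rate.

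Our proofs use the Markov property, a compact state space, integer $\beta$ and $s>p\beta$. They do not give an explicit growth rate for $m_n$. General ordinary smooth errors and signals of lower smoothness remain open.
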